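\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{Thm}
\declaretheorem[sibling=Thm,name=Corollary]{Cor}
\declaretheorem[within=section,name=Lemma]{Lem}
\declaretheorem[sibling=Lem,name=Proposition]{Prop}
\declaretheorem[style=definition,sibling=Lem,name=Definition]{Def}
\declaretheorem[style=remark,sibling=Lem,name=Remark]{Rem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\coh}{\operatorname{coh}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\GL}{\operatorname{GL}}

\begin{document}
\title{Coherence, Entropy, and Necessary and Sufficient\\ Sampling Densities on Algebraic Varieties}
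\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Király and Theran proved that a generic point of an irreducible variety in $n$-space is determined, up to finitely many choices, by coordinates sampled at a rate of order coherence times $\log n$. We find the rate that is both necessary and sufficient, up to an absolute constant, for every variety and every failure probability at most $1/2$. It is the \emph{sum} of a rescaled coherence and a metric entropy of the supports of tangent vectors. When the entropy dominates, we also obtain the leading constant. As an application, we bound the sampling density for all varieties of tensors that are invariant under changes of basis.
\end{abstract}

\section{Introduction}

\subsection{Random Coordinates and the Factor $\log n$}

A signal with $d$ degrees of freedom cannot be recovered from fewer than $d$ measurements. If the measurements are randomly chosen coordinates, many more may be needed. How many depends on the position of the signal space $\X\subseteq\KK^n$ relative to the coordinate axes.

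Király and Theran~\cite{KT} measure this position by the \emph{coherence}
\[
\coh(\X)=\inf_{x}\ \max_{1\le i\le n}\|P_xe_i\|^2,
\]
where $x$ ranges over smooth points and $P_x$ is the orthogonal projection onto the linear tangent space at $x$. Their main theorem says that sampling each coordinate with probability $\rho\ge C\lambda\coh(\X)\log n$, where $\lambda\ge1$, leaves finitely many candidates for a generic signal, with probability at least $1-3n^{-\lambda}$. They close by asking for which signal spaces and sampling distributions the logarithm can be dropped.

The strongest general bound of this type that we know has the same multiplicative shape. For failure probability $\delta$, the matrix Chernoff inequality~\cite{Tropp} gives the rate $\coh(\X)\log(d/\delta)$. Karger's matroid sampling theorem~\cite{Karger98}, in its fractional form, replaces $\coh(\X)$ by the inverse strength $\kappa\le\coh(\X)$ of the algebraic matroid. Tight results are available for particular varieties. Examples are distance matrices, by Lew, Nevo, Peled and Raz~\cite{LNPR} in fixed dimension and by Krivelevich, Lew and Michaeli~\cite{KLM} up to a constant in growing dimension, and tensors of fixed CP rank, by Hamaguchi and Tanigawa~\cite{HT}. For arbitrary increasing properties, the theorem of Park and Pham~\cite{PP} locates the threshold up to a logarithmic factor, which is the size of the gap at issue here.

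For linear spaces over finite fields, the problem is that of erasure decoding. There the union bound over codewords has a partial converse: Samorodnitsky's inequalities bound the weight distribution of a code by its performance under erasures (see \cite{Sam}, and \cite{KH} for larger alphabets). Over $\RR$ and $\CC$, the union bound over minimal supports can itself lose a factor of $\log n$, as we show in section~\ref{sec:blocks}.

We prove that the union bound becomes tight, up to an error controlled by $\kappa$, once supports that nearly coincide are counted only once. The resulting invariant is the \emph{entropy} $\ent(\X)$. For failure probability $1/2$, and up to absolute constants, the comparison is:
\begin{center}
\begin{tabular}{|l|l|l|}\hline
\textbf{Result} & \textbf{Sampling rate} & \textbf{Status}\\\hline
Király--Theran & $\coh(\X)\cdot\log n$ & sufficient\\\hline
Karger & $\kappa(\X)\cdot\log 2d$ & sufficient\\\hline
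Theorem~\ref{thm:main} & $\min\{1,\ \kappa(\X)+\ent(\X)\}$ & necessary and sufficient\\\hline
\end{tabular}
\end{center}

\subsection{The Sampling Model and Its Invariants}\label{sec:model}

Let $\KK$ be $\RR$ or $\CC$, and let $\X\subseteq\KK^n$ be an irreducible algebraic variety of dimension $d\ge1$. For $S\subseteq[n]$, let $\Omega_S:\X\to\KK^S$ be the coordinate projection, and put
\[
f(S)=d-\dim\overline{\Omega_S(\X)},
\]
where the bar is Zariski closure. As in \cite{KT}, a signal $x$ is \emph{reconstructible} from $S$ if $\Omega_S^{-1}(\Omega_S(x))$ is finite. For generic $x$ this happens exactly when $f(S)=0$ (Lemma~\ref{lem:generic}).

We write the sampling rate as $\rho=1-e^{-t}$ and call $t$ the \emph{intensity}. Thus $\rho\le t$, and $t\le2\rho$ if $\rho\le1/2$. Give the coordinates independent exponential arrival times of mean one, and let $S_t$ be the set that has arrived by time $t$. This is a sample of rate $\rho$. The failure probability $\PP(f(S_t)>0)$ decreases continuously and strictly from $1$ to $0$. The \emph{critical intensity} $\tau_\delta=\tau_\delta(\X)$ is the value of $t$ at which it equals $\delta$.

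\begin{Def}
The \emph{balanced coherence} of $\X$ is
\[
\kappa=\kappa(\X)=\max_{\emptyset\ne A\subseteq[n]}\frac{f([n]\setminus A)}{|A|}.
\]
\end{Def}
It is the infimum of the coherence over all rescalings of the coordinates (Proposition~\ref{prop:kappa}).

\begin{Def}\label{def:ent}
An \emph{obstruction} is an inclusion-minimal set $D\subseteq[n]$ with $f([n]\setminus D)>0$. Two obstructions are \emph{$\eps$-close} if
\[
|D\cap D'|\ge(1-\eps)|D\cup D'|.
\]
A family of obstructions is \emph{$\eps$-separated} if no two distinct members are $\eps$-close. Set
\[
Z_\eps(t)=\max_{\mathcal D\ \eps\text{-separated}}\ \sum_{D\in\mathcal D}e^{-t|D|},
\]
and let $\gamma_{\eps,\delta}$ be the unique $t>0$ with $Z_\eps(t)=\delta$. The \emph{entropy} of $\X$ is $\ent(\X)=\gamma_{1/8,\,1/2}$.
\end{Def}
The obstructions are the minimal supports of nonzero tangent vectors at a generic point, that is, the cocircuits of the algebraic matroid. If they all have size $w$, and the largest $1/8$-separated family has $N$ members, then $\ent(\X)=w^{-1}\log 2N$.

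\subsection{Contributions}
This paper provides:
\begin{itemize}
\item Matching upper and lower bounds on the critical intensity of every irreducible variety, at every failure probability $\delta\le1/2$.
\item A necessary and sufficient condition for dropping the logarithm from the bound of \cite{KT}.
\item An asymptotic formula for the critical intensity whenever the entropy dominates $\kappa$.
\item Sampling bounds for all basis-independent varieties of tensors, in terms of their dimension.
\end{itemize}

\subsection{Main theorem: entropy and reconstruction}

\begin{restatable}{Thm}{mainthm}\label{thm:main}
Let $\X\subseteq\KK^n$ be an irreducible algebraic variety of positive dimension, and let $0<\delta\le1/2$. Then
\[
\tfrac1{24}\bigl(\kappa+\gamma_{1/8,\delta}\bigr)\ \le\ \tau_\delta\ \le\ 28\kappa+2\gamma_{1/8,\delta}.
\]
Moreover, for every $0<\eps\le1/4$,
\[
|\tau_\delta-\gamma_{\eps,\delta}|\ \le\ 4\eps\tau_\delta+4\kappa\log(4/\eps).
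\]
\end{restatable}

Because of the lower bound, no sufficient condition can improve on this one by more than an absolute constant, on any variety. The theorem has the following consequences.

\begin{Cor}\label{cor:main}\leavevmode
\begin{enumerate}
\item[(i)] If $\lambda\ge0$ and $\rho\ge2\ent(\X)+(28+2\lambda)\coh(\X)$, then a generic signal is reconstructible with probability at least $1-\frac12e^{-\lambda}$.
\item[(ii)] Along any sequence of varieties, $\tau_{1/2}=O(\coh(\X))$ if and only if $\ent(\X)=O(\coh(\X))$.
\item[(iii)] If $\eps:=\kappa/\ent(\X)\to0$, then $\tau_\delta=(1+o(1))\gamma_{\eps,\delta}$, uniformly in $\delta\le1/2$.
\item[(iv)] If $\delta\le1/2$, $L=\log(d/\delta)$ and $\eps=1/(4+L)$, then $|\tau_\delta-\gamma_{\eps,\delta}|\le4\kappa\,(1+\log(16+4L))$.
\end{enumerate}
\end{Cor}
Part (ii) answers the question of \cite{KT} for independent uniform sampling; Remark~\ref{rem:matroid} covers unequal rates. For fixed $\delta$, part (iv) locates the threshold within an \emph{additive} error $O(\kappa\log\log d)$.

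\subsection{Applications}

\paragraph{Invariant Varieties of Tensors}
Let $n=m^k$ with $k,m\ge2$, and identify $\KK^n$ with $(\KK^m)^{\otimes k}$. Call $\X$ \emph{invariant} if it is preserved by $\GL_m(\KK)^k$. The quantity $n\tau_\delta$ measures the number of entries needed for completion.

\begin{restatable}{Thm}{tensorthm}\label{thm:tensor}
For each $k\ge2$ there are $c,C>0$ with the following property. Let $\X\subseteq(\KK^m)^{\otimes k}$ be irreducible and invariant, let $1\le j\le k-1$, and suppose $1\le d\le cm^{j+1}$. Then, for $0<\delta\le1/2$,
\[
\tfrac14\bigl(d+m\log(m/\delta)\bigr)\ \le\ n\tau_\delta\ \le\ C\bigl(d+m^j\log(m/\delta)\bigr).
\]
For each such $j$, some irreducible invariant variety has $d\le km^j$ and $n\tau_\delta\ge\frac12m^j\log(m/\delta)$.
\end{restatable}
For fixed $\delta$, it follows that $\Theta(d)$ entries are necessary and sufficient whenever $m^j\log m\le d\le cm^{j+1}$. Nothing about $\X$ is used beyond its invariance and its dimension.

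\paragraph{Low-Rank Formats}
The Zariski closures of the usual low-rank formats are irreducible and invariant. These include bounded matrix rank, CP rank and Tucker rank, and tensor networks on arbitrary graphs. For all of them, as long as $d\le cm^2$, Theorem~\ref{thm:tensor} gives $\Theta(d+m\log m)$ entries, and the ranks may grow with $m$. The bounds of \cite{KT,Karger98} give at best $O(d\log m)$. For fixed CP rank, the result of \cite{HT} is more precise than ours.

\subsection{Block spaces and the two terms}\label{sec:blocks}

A family of linear examples shows the role of each term. Take a $k$-dimensional subspace of $\KK^b$ on which any $k$ coordinates are independent, and let $\X$ be the direct sum of $a$ copies. Then $\kappa=k/b$, and the obstructions are the $(b-k+1)$-subsets of the blocks. If $2(k-1)\le\eps b$, two obstructions are $\eps$-close exactly when they lie in the same block. Hence
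\[
\gamma_{\eps,1/2}=\frac{\log 2a}{b-k+1}.
\]
For $(a,b,k)=(\sqrt n,\sqrt n,1)$ the entropy dominates, and $\tau_{1/2}$ has order $\kappa\log n$. For $(a,b,k)=(1,n,\sqrt n)$ the values of $n$, $d$ and $\kappa$ are the same, but the entropy is negligible and $\tau_{1/2}$ has order $\kappa$. In this second case Karger's bound loses a factor of $\log n$. So does the union bound over all $\binom{n}{k-1}$ obstructions.

Finally, take $k=2$ and $a=b\to\infty$. At intensity $u/b$, a block receives fewer than two samples with probability $e^{-u}(1+b(e^{u/b}-1))$. Thus $b\tau_{1/2}=\log b+\log\log b+O(1)$, and for every $\eps\in[2/b,1/4]$,
\[
\tau_{1/2}-\gamma_{\eps,1/2}=(\tfrac12+o(1))\,\kappa\log\log d.
\]
So the error in Corollary~\ref{cor:main}(iv) has the correct order.

\section{Entropy and Signal Reconstruction}

\subsection{Balanced Coherence and Its Bounds}

Fix a generic point of $\X$ with linear tangent space $T$. For a subspace $V\subseteq\KK^n$, write $V(S)=\{v\in V: v_i=0\text{ for all }i\in S\}$. By Lemma~\ref{lem:generic}, $f(S)=\dim T(S)$.

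\begin{Def}
The set $U(S)$ of \emph{undetermined coordinates} is the union of the supports of the vectors in $T(S)$.
\end{Def}
The following properties are immediate from the definitions.
\begin{enumerate}
\item[(U1)] $U(S)$ is disjoint from $S$ and shrinks as $S$ grows. Adding $i$ to $S$ lowers $f$ by one if $i\in U(S)$, and otherwise leaves $f$ unchanged.
\item[(U2)] $f(S)>0$ if and only if some obstruction is disjoint from $S$. Every such obstruction is contained in $U(S)$, and equals $U(S)$ if $f(S)=1$.
\item[(U3)] $f(S)=f([n]\setminus U(S))\le\kappa|U(S)|$.
\end{enumerate}

The next proposition collects standard facts. Its second assertion is a form of the radial isotropy theorem of Barthe~\cite{Barthe}; it explains the name of $\kappa$ and is not needed later.

\begin{Prop}\label{prop:kappa}\leavevmode
\begin{enumerate}
\item[(i)] $d/n\le\kappa\le\coh(\X)$.
\item[(ii)] $\kappa=\inf_\Lambda\coh(\Lambda\X)$, where $\Lambda$ ranges over positive diagonal matrices.
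\item[(iii)] If $f$ is invariant under a transitive group of permutations of $[n]$, then $\kappa=d/n$.
\item[(iv)] For $0<\delta\le1/2$, we have $\kappa/2\le\tau_\delta\le\kappa\log(d/\delta)$.
\end{enumerate}
\end{Prop}
\begin{proof}
(i) Taking $A=[n]$ gives the lower bound. For a smooth point $x$, let $W$ be the space of tangent vectors at $x$ supported in $A$, with orthogonal projection $P_W$. By Lemma~\ref{lem:generic},
\[
f([n]\setminus A)\le\dim W=\sum_{i\in A}\|P_We_i\|^2\le|A|\max_i\|P_xe_i\|^2.
\]

(ii) Rescaling preserves $f$, so $\kappa\le\coh(\Lambda\X)$ by (i). Conversely, let $M$ be an $n\times d$ matrix with column space $T$, and put $\Lambda=\operatorname{diag}(e^{z_i/2})$. The squared length of the projection of $e_i$ onto $\Lambda T$ is the derivative in $z_i$ of
\[
\log\det(M^*\Lambda^2M)=\log\sum_{|B|=d}|\det M_B|^2\exp\Bigl(\sum_{i\in B}z_i\Bigr).
\]
The gradients of this function fill the relative interior of the convex hull of the indicator vectors of the bases, that is, of the sets $B$ with $\det M_B\ne0$ \cite[\S4.2]{Fulton}. By Edmonds' formula~\cite{Edmonds}, the maximum of $\sum y_i$ over the independence polytope, subject to $y_i\le\kappa$ for all $i$, is $\min_A(d-f([n]\setminus A)+\kappa|A|)=d$. So this convex hull contains a point with all coordinates at most $\kappa$, and gradients approximate that point.

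(iii) For each basis $B$ we have $f([n]\setminus A)\le f(B\setminus A)=|B\cap A|$. Averaging over the images of one basis under the group gives $f([n]\setminus A)\le d|A|/n$.

(iv) Let $A$ attain the maximum defining $\kappa$. If $f(S)=0$, then (U1) gives $|S\cap A|\ge f([n]\setminus A)=\kappa|A|$. By Markov's inequality, the success probability at intensity $t$ is at most $t/\kappa$. This proves the lower bound. The upper bound is Karger's. By (U1) and (U3),
$\frac{d}{dt}\EE f(S_t)=-\EE|U(S_t)|\le-\kappa^{-1}\EE f(S_t)$, so $\PP(f(S_t)>0)\le de^{-t/\kappa}$.
\end{proof}

\subsection{The Main Theorem}

We now prove the result announced in the introduction, using three lemmas from Appendix~\ref{app:prob}. Both directions rest on Lemma~\ref{lem:hide}: shortly after the critical intensity, hiding the samples in any fixed set $A$ typically leaves only $O(\kappa|A|)$ degrees of freedom. For the upper bound, this gives an inequality with $\tau_\delta$ on both sides, but with a small coefficient on the right.

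\mainthm*

\begin{proof}
Write $\tau=\tau_\delta$ and $\gamma=\gamma_{\eps,\delta}$, and set
\[
\sigma=(1+\eps)\tau+\kappa\log(2/\eps).
\]
The event $\mathcal G=\{f(S_\tau)=0\}$ has probability at least $1/2$. By Lemma~\ref{lem:hide}, $\EE[f(S_\sigma\setminus A)\mid\mathcal G]\le2\kappa|A|$ for every nonempty $A$. The inequalities of Jensen and Markov, applied conditionally on $\mathcal G$, give
\begin{equation}\label{eq:hide}
\EE\,(\eps/4)^{f(S_\sigma\setminus A)}\ge\tfrac12(\eps/4)^{2\kappa|A|},
\qquad
\PP\bigl(f(S_\sigma\setminus A)\le4\kappa|A|\bigr)\ge\tfrac14.
\end{equation}

\emph{Necessity.} Let $\mathcal D$ be any $\eps$-separated family. By (U2) and Lemma~\ref{lem:pack}, every $S\subseteq[n]$ satisfies
\[
\sum_{D\in\mathcal D}\mathbf 1\{D\cap S=\emptyset\}\,(\eps/4)^{f(S)}\le\frac\eps4\,\mathbf 1\{f(S)>0\}.
\]
Take expectations with $S=S_\sigma$. Since $\sigma\ge\tau$, the right side has mean at most $\eps\delta/4$. The event $D\cap S_\sigma=\emptyset$ has probability $e^{-\sigma|D|}$ and is independent of $S_\sigma\setminus D$. On this event $S_\sigma=S_\sigma\setminus D$. Therefore \eqref{eq:hide} yields
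\[
\frac12\sum_{D\in\mathcal D}e^{-\sigma|D|}(\eps/4)^{2\kappa|D|}\le\frac{\eps\delta}4.
\]
Hence $Z_\eps(\sigma+2\kappa\log(4/\eps))\le\delta$, and so
\begin{equation}\label{eq:nec}
\gamma\le(1+\eps)\tau+3\kappa\log(4/\eps).
\end{equation}

\emph{Sufficiency.} Define $t$ by
\begin{equation}\label{eq:t}
(1-\eps)^3t=\gamma+\eps\sigma+4\kappa\log(1/\eps).
\end{equation}
We claim that $\tau\le t$. Choose an inclusion-maximal $\eps$-separated family $\mathcal D$, so that every obstruction is $\eps$-close to some member of $\mathcal D$. For $B\in\mathcal D$, let $p_B$ be the probability that $S_t$ is disjoint from some obstruction $\eps$-close to $B$. By (U2), it suffices to prove $\sum_Bp_B\le\delta$.

Fix $B$ and put $b=|B|/(1-\eps)$. Every obstruction $D$ that is $\eps$-close to $B$ satisfies
\begin{equation}\label{eq:close}
|D\cup B|\le b,\qquad|D\setminus B|\le\eps b,\qquad|D|\ge(1-\eps)^2b.
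\end{equation}
Let $S'_\sigma$ be a sample of intensity $\sigma$ independent of $S_t$, and put $R=S'_\sigma\setminus B$. We bound from both sides the probability of the event
\[
\mathcal E=\bigl\{f(R)\le4\kappa b\ \text{ and }\ |U(R\cup S_t)|\ge(1-\eps)^2b\bigr\}.
\]
Conditioning on $R$ and applying Lemma~\ref{lem:survive} gives
\begin{equation}\label{eq:Eup}
\PP(\mathcal E)\le\eps^{1-4\kappa b}\exp\bigl(-(1-\eps)^3bt\bigr).
\end{equation}
For the lower bound, condition instead on an outcome of $S_t$ that is disjoint from an obstruction $D$ which is $\eps$-close to $B$, and fix one such $D$. The two events
\[
S'_\sigma\cap(D\setminus B)=\emptyset
\qquad\text{and}\qquad
f\bigl(S'_\sigma\setminus(D\cup B)\bigr)\le4\kappa b
\]
depend on disjoint sets of coordinates. By \eqref{eq:close} and \eqref{eq:hide}, their probabilities are at least $e^{-\eps\sigma b}$ and $1/4$. If both occur, then $R=S'_\sigma\setminus(D\cup B)$. In that case $f(R)\le4\kappa b$, and $D\subseteq U(R\cup S_t)$ by (U2), so $\mathcal E$ occurs. Thus
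\begin{equation}\label{eq:Elow}
\PP(\mathcal E)\ge\tfrac14e^{-\eps\sigma b}p_B.
\end{equation}
Combining \eqref{eq:t}, \eqref{eq:Eup} and \eqref{eq:Elow}, we obtain $p_B\le4\eps e^{-\gamma b}\le e^{-\gamma|B|}$. Consequently $\sum_Bp_B\le Z_\eps(\gamma)=\delta$, which proves the claim.

Substituting $\tau\le t$ and the value of $\sigma$ into \eqref{eq:t} gives
\[
\bigl((1-\eps)^3-\eps(1+\eps)\bigr)\tau\le\gamma+\kappa\bigl(\eps\log(2/\eps)+4\log(1/\eps)\bigr).
\]
The coefficient on the left is at least $1-4\eps$, and $\eps\log(2/\eps)\le1$. Hence
\begin{equation}\label{eq:suf}
(1-4\eps)\tau\le\gamma+4\kappa\log(4/\eps).
\end{equation}

Inequalities \eqref{eq:nec} and \eqref{eq:suf} prove the second assertion. For the first, take $\eps=1/8$. Then \eqref{eq:suf} gives $\tau\le2\gamma+8\kappa\log32\le2\gamma+28\kappa$. Finally, \eqref{eq:nec} and the bound $\kappa\le2\tau$ of Proposition~\ref{prop:kappa}(iv) give $\kappa+\gamma\le(\frac98+2+6\log32)\tau\le24\tau$.
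\end{proof}

\subsection{Consequences and extensions}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Every obstruction has size at least $1/\kappa$, so $Z_\eps(t+\lambda\kappa)\le e^{-\lambda}Z_\eps(t)$. For $\delta=\frac12e^{-\lambda}$ this gives $\gamma_{1/8,\delta}\le\ent(\X)+\lambda\kappa$. Parts (i) and (ii) now follow from the first assertion of Theorem~\ref{thm:main}, since $\kappa\le\coh(\X)$ and $\rho\le t$. In (iii) we have $\kappa=\eps\ent(\X)\le24\eps\tau_\delta$, so the error in the second assertion is $o(\tau_\delta)$. In (iv), Proposition~\ref{prop:kappa}(iv) gives $\eps\tau_\delta\le\kappa$, and the second assertion applies again.
\end{proof}

\begin{Rem}\label{rem:matroid}
The proof of Theorem~\ref{thm:main} uses only (U1)--(U3). It therefore applies to random spanning sets of any matroid of positive rank, with $f(S)$ the rank deficiency of $S$ and $U(S)$ the complement of its closure. This includes erasure decoding of linear codes, with constants independent of the field.

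It also applies when coordinate $i$ is observed with probability $1-e^{-t\mu_i}$, for arbitrary $\mu_i>0$. One replaces the size $|A|$ by $\sum_{i\in A}\mu_i$ in the definitions, and draws coordinates in Lemma~\ref{lem:pack} with probability proportional to $\mu_i$. The expected number of samples in $A$ is at most $t\sum_{i\in A}\mu_i$, and all the estimates are unchanged.
\end{Rem}

\begin{Rem}
Finiteness of the fiber cannot be strengthened to uniqueness. On the curve $\{(s,s^2,\dots,s^2)\}\subseteq\KK^n$, the only obstruction is $[n]$, so $\kappa+\ent(\X)=O(1/n)$. However, the sign of $s$ is known only if the first coordinate is observed.
\end{Rem}

\section{Entropy for Matrix and Tensor Completion}

Throughout this section $k$ is fixed, $1\le j\le k-1$, and coordinates are indexed by $[m]^k$. Passing to the complex Zariski closure preserves irreducibility, invariance and the function $f$, so we take $\KK=\CC$.

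\subsection{Spread Subspaces and Their Products}

\begin{Def}
A subspace $H\subseteq\CC^N$ is \emph{$(\beta,\eta)$-spread} if $\|u_A\|\le\eta\|u\|$ for all $u\in H$ and all $A\subseteq[N]$ with $|A|\le\beta N$. Here $u_A$ is the restriction of $u$ to $A$.
\end{Def}
By taking adjoints, the orthogonal projection onto such an $H$ satisfies $\|P_Hv\|\le\eta\|v\|$ whenever $v$ has at most $\beta N$ nonzero entries. The existence of spread subspaces of proportional dimension is classical and goes back to Kashin~\cite{Kashin}.

\begin{Lem}\label{lem:spread}
For every $\eta>0$ there is $\beta\in(0,1)$ such that, for all $m\ge1/\beta$, the $(\beta,\eta)$-spread subspaces of $\CC^m$ of dimension $r=\lfloor\beta m\rfloor$ contain a nonempty Euclidean open subset of the Grassmannian. A tensor product of $s$ such subspaces is $(\beta^s,\sqrt s\,\eta)$-spread.
\end{Lem}
\begin{proof}
For a real standard Gaussian $N\times r$ matrix with $N\ge r$, each of the singular value bounds $s_{\max}\le\sqrt N+\sqrt r+z$ and $s_{\min}\ge\sqrt N-\sqrt r-z$ fails with probability at most $e^{-z^2/2}$ \cite[Theorem II.13]{DS}. Take $z^2=4r\log(em/r)$, so that $(\binom mr+1)e^{-z^2/2}<1$. Then some $m\times r$ matrix has $s_{\min}\ge\sqrt m-\sqrt r-z$, while each of its $r\times r$ submatrices has norm at most $2\sqrt r+z$. As $\beta\to0$, both $\sqrt r$ and $z$ are $o(\sqrt m)$, uniformly in $m$. So for small $\beta$, each of these submatrices has norm strictly less than $\eta s_{\min}$. This condition is open among complex matrices and implies that the column space is spread.

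For the second assertion we use induction on $s$. Let $u\in H_1\otimes\dots\otimes H_s$, and let $A\subseteq[m]^s$ have density at most $\beta^s$. At most $\beta m$ of the layers $\{a\}\times[m]^{s-1}$ meet $A$ in density greater than $\beta^{s-1}$. Applying spreadness of $H_1$ along each line in the first direction shows that these layers carry squared norm at most $\eta^2\|u\|^2$. In each remaining layer, $A$ carries at most a fraction $(s-1)\eta^2$ of the squared norm, by induction. Hence $\|u_A\|^2\le s\eta^2\|u\|^2$.
\end{proof}

From now on, fix $\eta$ with $2^kk\eta^2<1$, and take $\beta$ from Lemma~\ref{lem:spread}.

\subsection{Covering Supports by Slices}

\begin{Def}
For $I\subseteq[k]$ and $p\in[m]^k$, let $Q_I(p)$ be the set of points that agree with $p$ outside $I$. When $|I|=k-j$, we call it a \emph{slice of direction $I$}. Each slice has $q=m^{k-j}$ points.
\end{Def}

Let $H_1,\dots,H_k\subseteq\CC^m$ be $(\beta,\eta)$-spread. For a slice $Q$ of direction $I$, let $W_Q$ be the copy of $\bigotimes_{i\in I}H_i$ supported on $Q$. Let $W$ be the sum of the spaces $W_Q$ over all slices.

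For $j=k-1$, the next lemma is a statement of the product expansion type, as studied for codes over finite fields by Polishchuk and Spielman~\cite{PS} and by Kalachev and Panteleev~\cite{KP}. The idea of enlarging a support until each line is either contained in it or meets it sparsely is taken from \cite{KP}.

\begin{Lem}\label{lem:cover}
There is $C_0$, depending only on $k$, such that the support $D$ of any $v\in W$ is covered by at most $C_0|D|/q$ slices.
\end{Lem}
\begin{proof}
Put $\theta=(\beta/2)^k$. Let $D^+$ be the set of points $p$ such that, for some $I\subseteq[k]$, the density of $D$ in $Q_I(p)$ exceeds $\theta^{|I|+1}$. Taking $I=\emptyset$ shows that $D\subseteq D^+$. For fixed $I$ the sets $Q_I(p)$ partition $[m]^k$, so $|D^+|\le2^k\theta^{-k-1}|D|$. Let $\mathcal Q$ be the family of slices contained in $D^+$. Each point lies in at most $2^k$ slices, so $q|\mathcal Q|\le C_0|D|$ with $C_0=4^k\theta^{-k-1}$.

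We claim that $D^+$ has density at most $\beta^k$ in every slice $Q\notin\mathcal Q$. Write $Q=Q_J(p_0)$ with $p_0\notin D^+$. If $I\supseteq J$, then $Q_I(p)=Q_I(p_0)$ for all $p\in Q$, so $I$ contributes no point of $Q$ to $D^+$. If $I\not\supseteq J$, average the density of $D$ in $Q_I(p)$ over $p\in Q$. The result is the density of $D$ in $Q_{I\cup J}(p_0)$, which is at most $\theta^{|I|+2}$. By Markov's inequality, $I$ contributes at most a fraction $\theta$ of $Q$. Summing over $I$ proves the claim.

Write $v=v'+v''$, where $v'\in\sum_{Q\in\mathcal Q}W_Q$ and $v''$ is orthogonal to this sum. Then $v''$ lies in $W$ and is supported in $D^+$. For $|I|=k-j$, let $P_I$ be the orthogonal projection that acts as $P_{H_i}$ in the factors $i\in I$ and as the identity in the others. These projections commute and their ranges span $W$. Diagonalizing them simultaneously gives
\[
\|v''\|^2\le\sum_{|I|=k-j}\|P_Iv''\|^2.
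\]
The operator $P_I$ acts separately on the slices $Q$ of direction $I$, as the projection onto $W_Q$. If $Q\in\mathcal Q$, it annihilates $v''_Q$. If $Q\notin\mathcal Q$, the claim and Lemma~\ref{lem:spread} give $\|P_Iv''_Q\|^2\le k\eta^2\|v''_Q\|^2$. Hence $\|v''\|^2\le2^kk\eta^2\|v''\|^2$, which forces $v''=0$. So $\mathcal Q$ covers $D$.
\end{proof}

\subsection{Tensor Completion: Invariant Varieties}

We reduce to subspaces of $W$ by the Borel-fixed degeneration familiar from the theory of generic initial ideals.

\begin{Prop}\label{prop:degen}
Let $\X$ be irreducible and invariant, with $1\le d\le(\beta m)^{j+1}$. There are $(\beta,\eta)$-spread spaces $H_1,\dots,H_k$ and a $d$-dimensional linear space $V\subseteq W$ such that $\kappa(V)=d/n$ and $\tau_\delta(\X)\le\tau_\delta(V)$.
\end{Prop}
\begin{proof}
Let $G=\GL_m(\CC)^k$, and let $\mathcal O$ be the closure of the $G$-orbit of $T$ in the Grassmannian. Each $gT$ is the tangent space at a smooth point of $\X$, so $\dim(gT)(S)\ge f(S)$ for all $S$, by Lemma~\ref{lem:generic}. This is a closed condition, so it holds throughout $\mathcal O$. Thus $\tau_\delta(\X)\le\tau_\delta(V)$ for all $V\in\mathcal O$.

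A connected solvable group acting on a nonempty projective variety has a fixed point \cite[Theorem 10.4]{Borel}. So some $V_0\in\mathcal O$ is fixed by all $k$-tuples of invertible upper triangular matrices. The diagonal matrices act on the basis tensors $e_\alpha=e_{\alpha_1}\otimes\dots\otimes e_{\alpha_k}$ by distinct characters. Hence $V_0$ is spanned by $\{e_\alpha:\alpha\in\mathcal L\}$ for a set $\mathcal L$ of size $d$. Invariance under elementary upper triangular matrices shows that $\mathcal L$ is closed under decreasing an index. Therefore $\prod_i\alpha_i\le d\le(\beta m)^{j+1}$ for $\alpha\in\mathcal L$. It follows that at least $k-j$ indices of each $\alpha\in\mathcal L$ are at most $r=\lfloor\beta m\rfloor$.

For $g=(g_1,\dots,g_k)$, let $H_i$ be the span of the first $r$ columns of $g_i$. By the previous paragraph, $gV_0\subseteq W$. For $g$ in a nonempty Zariski open subset of $G$, we have
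\[
\dim(gV_0)(S)=\min_{g'\in G}\dim(g'V_0)(S)\quad\text{for all }S.
\]
The right side is invariant under the permutation matrices in $G$, which act transitively on $[m]^k$. So $\kappa(gV_0)=d/n$ for such $g$, by Proposition~\ref{prop:kappa}(iii). By Lemma~\ref{lem:spread}, all the $H_i$ are spread for $g$ in a nonempty Euclidean open set. The two open sets meet, and we take $V=gV_0$ with $g$ in both.
\end{proof}

\tensorthm*

\begin{proof}
Take $c=\beta^k$, and let $V$ be given by Proposition~\ref{prop:degen}. Write $\kappa=\kappa(V)=d/n$, and let $N\le2^km^j$ be the number of slices. Consider a $1/8$-separated family of obstructions of $V$. Assign to each member $D$ a cover from Lemma~\ref{lem:cover}. If the cover has $h$ slices, then $|D|\ge hq/C_0$. There are at most $N^h$ covers with $h$ slices. If $A$ is the union of one of them, then $\dim V([n]\setminus A)\le\kappa hq$. By Lemma~\ref{lem:pack}, at most $32^{\kappa hq}$ members of the family lie in $A$. Therefore, for the space $V$,
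\[
Z_{1/8}(t)\le\sum_{h\ge1}\bigl(N\,32^{\kappa q}\,e^{-tq/C_0}\bigr)^h.
\]
The sum is at most $\delta$ once the term in parentheses is at most $\delta/2$. Hence
\[
\gamma_{1/8,\delta}\le C_0\bigl(\kappa\log32+q^{-1}\log(2N/\delta)\bigr).
\]
Since $n\kappa=d$ and $n/q=m^j$, Theorem~\ref{thm:main} applied to $V$ proves the upper bound.

For the lower bounds, suppose $[n]$ is partitioned into $a\ge2$ sets of equal size, each containing the support of a nonzero vector of $T$. A successful sample meets all of them, so $(1-e^{-n\tau_\delta/a})^a\ge1-\delta$. This gives $ae^{-n\tau_\delta/a}\le-\log(1-\delta)\le2\delta$. Since $a/\delta\ge4$, we obtain
\begin{equation}\label{eq:coupon}
n\tau_\delta\ge\tfrac12a\log(a/\delta).
\end{equation}
For invariant $\X$, each layer $\{i\}\times[m]^{k-1}$ of a generic point is nonzero. Rescaling that layer gives a nonzero tangent vector supported on it. So \eqref{eq:coupon} holds with $a=m$. Averaging this with $n\tau_\delta\ge d/2$, from Proposition~\ref{prop:kappa}, proves the lower bound.

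Finally, the variety of tensors $y\otimes v_{j+1}\otimes\dots\otimes v_k$, with $y\in(\KK^m)^{\otimes j}$ and $v_i\in\KK^m$, is irreducible and invariant, and has dimension at most $km^j$. Varying one entry of $y$ at a time shows that \eqref{eq:coupon} holds with $a=m^j$.
\end{proof}

\section{Conclusion}

The logarithm in the bound of Király and Theran is a worst-case estimate for the entropy of the obstructions. Using the entropy itself gives the correct order of the sampling density on every irreducible variety.

Two questions remain open. When $\ent(\X)=O(\kappa)$, Theorem~\ref{thm:main} determines the order of the threshold but not its leading constant. Also, our results concern identifiability only. It would be useful to know for which varieties the same density allows stable or computationally efficient reconstruction.

\appendix

\section{Finiteness of Coordinate Projections}

For completeness, we record the standard passage from fibers to tangent spaces. We write $T_x$ for the linear tangent space at $x$.

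\begin{Lem}\label{lem:generic}
At every smooth point $x\in\X$, we have $\dim T_x(S)\ge f(S)$ for all $S$. For $x$ outside a proper subvariety, equality holds for all $S$, and $\Omega_S^{-1}(\Omega_S(x))$ is finite if and only if $f(S)=0$.
\end{Lem}
\begin{proof}
There are finitely many sets $S$, so we may treat them one at a time. By the Jacobian criterion in characteristic zero, the differential of $\Omega_S$ has rank $d-f(S)$ on a dense Zariski open set of smooth points. By semicontinuity, its rank is no larger at any smooth point. If $f(S)>0$, the constant rank theorem shows that the fiber through a point of this open set contains a manifold of positive dimension. If $f(S)=0$, each coordinate satisfies on $\X$ a polynomial equation whose coefficients are polynomials in the observed coordinates, with leading coefficient not identically zero on $\X$. Wherever none of these leading coefficients vanishes, the fiber is finite.
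\end{proof}

\section{Packing Bounds and Drift Inequalities}\label{app:prob}

Here we prove the three estimates behind Theorem~\ref{thm:main}. The first is an analogue of Haussler's packing bound~\cite{Haussler}, with distances measured relative to the sizes of the sets. Its proof adapts Karger's random contraction method~\cite{KS,Karger98}.

\begin{Lem}\label{lem:pack}
Let $0<\eps<1$ and $f(S)=h\ge1$. An $\eps$-separated family has at most $(4/\eps)^{h-1}$ members disjoint from $S$.
\end{Lem}
\begin{proof}
Put $R_1=S$. For $1\le a<h$, obtain $R_{a+1}$ from $R_a$ by adding a uniformly random element of $U(R_a)$. Then $f(R_a)=h-a+1$. Write $U_a=U(R_a)$, and say that $U_a$ \emph{captures} $D$ if $D\subseteq U_a$ and $|U_a\setminus D|\le\frac\eps2|U_a|$.

Suppose an obstruction $D$ is disjoint from $R_a$, so that $D\subseteq U_a$. If $a=h$, then $U_a$ captures $D$, by (U2). If $a<h$ and $U_a$ does not capture $D$, then $D$ is disjoint from $R_{a+1}$ with conditional probability greater than $\eps/2$. So each obstruction disjoint from $S$ is captured at some step with probability at least $(\eps/2)^{h-1}$.

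If $U_a$ captures both $D$ and $D'$, then $|D\cap D'|\ge(1-\eps)|U_a|\ge(1-\eps)|D\cup D'|$. Thus each $U_a$ captures at most one member of a separated family. If $N$ members are disjoint from $S$, taking expectations gives $N(\eps/2)^{h-1}\le h\le2^{h-1}$.
\end{proof}

The second lemma says that when few degrees of freedom remain, a large set is unlikely to stay undetermined. In the proof of Theorem~\ref{thm:main} it is combined with an independent auxiliary sample, in the spirit of the double sampling proof of the $\eps$-net theorem~\cite{HW}.

\begin{Lem}\label{lem:survive}
For any fixed $R\subseteq[n]$, and any $w>0$, $t\ge0$ and $0<\eps<1$,
\[
\PP\bigl(|U(R\cup S_t)|\ge w\bigr)\le\eps^{1-f(R)}e^{-(1-\eps)wt}.
\]
\end{Lem}
\begin{proof}
Let $\Phi_t=\eps^{1-f(R\cup S_t)}\,\mathbf 1\{|U(R\cup S_t)|\ge w\}$. By (U1), $\Phi_t$ never increases. While it is nonzero, elements of $U(R\cup S_t)$ arrive at total rate at least $w$, and each such arrival multiplies it by $\eps$ or by $0$. Hence $\frac d{dt}\EE\Phi_t\le-(1-\eps)w\,\EE\Phi_t$. Also $\Phi_0\le\eps^{1-f(R)}$. On the event in question we have $f(R\cup S_t)\ge1$, so $\Phi_t\ge1$. Markov's inequality finishes the proof.
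\end{proof}

The last lemma bounds the effect of hiding a set of coordinates.

\begin{Lem}\label{lem:hide}
Suppose $\mathcal G=\{f(S_\tau)=0\}$ has probability at least $1/2$. Let $0<\eps<1$ and $\sigma=(1+\eps)\tau+\kappa\log(2/\eps)$. Then, for every fixed $A\subseteq[n]$,
\[
\EE[f(S_\sigma\setminus A)\mid\mathcal G]\le2\kappa|A|.
\]
\end{Lem}
\begin{proof}
For $s\ge0$, put $g(s)=\EE[f(S_{\tau+s}\setminus A)\mid\mathcal G]$. On $\mathcal G$, (U1) gives $f(S_\tau\setminus A)\le|S_\tau\cap A|$. Hence $g(0)\le\EE|S_\tau\cap A|/\PP(\mathcal G)\le2\tau|A|$.

The event $\mathcal G$ depends only on $S_\tau$. So, conditionally on $\mathcal G$, the remaining coordinates still arrive independently at rate one. By (U1), $f(S_{\tau+s}\setminus A)$ drops by one at rate $|U(S_{\tau+s}\setminus A)\setminus A|$. By (U3), this rate is at least $\kappa^{-1}f(S_{\tau+s}\setminus A)-|A|$. Therefore $g'(s)\le|A|-g(s)/\kappa$, and
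\[
g(s)\le\kappa|A|+2\tau|A|e^{-s/\kappa}.
\]
For $s=\sigma-\tau=\eps\tau+\kappa\log(2/\eps)$, we have $2\tau e^{-s/\kappa}=\eps\tau e^{-\eps\tau/\kappa}\le\kappa$, which proves the lemma.
\end{proof}

\end{document}
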